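# Bidirectional Age of Incorrect Information: Sharp Limits on the Gain from Uncoordinated Open-Loop Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bidirectional age of incorrect information (BAoII) of Schiavo et al. measures how long an entity has lacked a correct view of both itself and its peer. They optimized it over memoryless updates. We bound how much other schedules can gain, keeping Poisson drifts and instantaneous updates, and allowing any stationary schedules that do not depend on the drifts. Such a policy is *uncoordinated* if the entities draw their schedules independently.

For two entities with a common drift rate, memoryless updates at $\sqrt6$ times the rates do at least as well as any uncoordinated policy in mean BAoII. The best memoryless total cost is within a factor $6^{1/3}$ of the uncoordinated optimum. Both constants are sharp. The factor $\sqrt6$ remains exact for any number of entities if each update rate is at least twice the corresponding drift rate, and a factor $7$ suffices for all rates. With a common clock the gain is unbounded. In that case we find the exact optimum for two identical entities when a transmission costs at most two measurements.

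## I. Introduction

In shared virtual environments and digital twins, a joint action is reliable only when several pieces of information are correct together. Age of information [1] and age of incorrect information (AoII) [2] describe one such piece at a time. Schiavo, Favero, Buratto and Badia [3] proposed BAoII, which resets only when an entity knows both its own state and that of its peer. They balanced it against measurement and transmission costs, assuming that measurements occur at Poisson times and are forwarded with a fixed probability.

For a single source, the loss caused by Poisson timing is known. Cho and Garcia-Molina [4] computed the mean age of a stale copy under periodic and purely random refreshing, and the ratio of their formulas tends to $6$ for slow changes. Li, Cline and Loguinov [5] treated general refresh processes and the optimality of constant intervals. For several sources, [6] studies the AoII of a joint Markov process under a central scheduler, and [7] compares independent randomized access with coordinated time sharing for real-time reconstruction.

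These results do not determine the gain available for BAoII, which is not a sum of single-source penalties. While one error awaits repair another can begin, so the penalty depends on whole sequences of updates. Carefully designed sequences could make simultaneous correctness recur more regularly, and this advantage might grow with the number of entities.

This paper makes three contributions. First, we prove a product-form lower bound on the time since independent stationary processes were last all correct. Moreover, we deduce that uncoordinated open-loop scheduling saves at most a factor $7$ in update rate, for any number of entities. The exact worst-case factor is $\sqrt6$ in the two-entity model of [3], and also for many entities whose updates are at least twice as frequent as their drifts. Finally, we show that independence is essential, by solving the coordinated two-entity problem for cost ratios up to $2$. To our knowledge, no published work bounds the mean BAoII beyond the memoryless family.

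Sec. II describes the policies and Sec. III derives the lower bounds. Sec. IV compares them with memoryless and coordinated updates. Sec. V gives numerical values, and Sec. VI concludes.

## II. Bidirectional Update Policies

There are $n$ entities. Entity $i$ drifts at the points of a Poisson process of rate $d_i>0$, independently of the others. As in [3], a drift makes all existing knowledge of that entity incorrect.

A *policy* gives each entity a set of measurement times, together with a subset at which the measurement is also delivered instantly to the others. These sets are jointly stationary point processes of finite rate, independent of the drifts. Senders that react to the measured values are therefore outside the model, as they are in [3].

### A. Memoryless Policies

Each entity independently measures at Poisson rate $m$ and transmits each measurement with probability $p$, hence at rate $\lambda=pm$. These parameters may depend on the entity. The model of [3] has $n=2$ and common $d$, $m$ and $p$.

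### B. Uncoordinated Policies

The schedules of different entities are independent and otherwise arbitrary. This includes periodic clocks with random phases, bursts, and schedules with unlimited memory.

### C. Coordinated Policies

The schedules may be dependent. In the *lockstep* policy, all entities measure and transmit together with period $\tau$, using one uniformly random phase.

## III. Proposed Bounds

We take the viewpoint of entity 1. Its knowledge consists of $n$ *streams*. Stream 1 is updated by its own measurements, and stream $i\ge2$ by the transmissions of entity $i$. Let $r_i>0$ be the update rate of stream $i$; a zero rate would make the penalty infinite.

A stream is *correct* on the closed interval from each update to the next drift. Let $B$ be the time elapsed at $0$ since all streams were last correct together. The mean BAoII is $\Delta=\mathbb E B$, which by stationarity is the expected time average of the penalty.

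For $n=2$ and $\mathbf r=(m,pm)$, this is the penalty defined in [3]. That definition also requires the peer to know its own state, which is automatic when stream 2 is correct.

Write $x_i=d_i/r_i$, $d_S=\sum_{i\in S}d_i$, $r_S=\sum_{i\in S}r_i$, and

$$\theta(x)=\frac{x}{1-e^{-x}},\qquad q(x)=1-\frac1{\theta(x)},\qquad g(x)=\frac12-\frac{q(x)}x. \tag{1}$$

Let $V_i(y)$ be the probability that stream $i$ is incorrect throughout $[-y,0]$. The following lemma assigns a separate part of the current error period to every subset of streams. It uses only independence and stationarity.

**Lemma 1.** *Every uncoordinated policy satisfies*

$$\Delta\ \ge\ \sum_{S\ne\emptyset}\int_0^\infty\prod_{i\in S}V_i(y)\,dy=\int_0^\infty\Big(\prod_{i=1}^n\big(1+V_i(y)\big)-1\Big)dy. \tag{2}$$

*Proof.* We may assume $B<\infty$ almost surely. For nonempty $S\subseteq\{1,\dots,n\}$, let $\sigma_S$ be the last time $t\le0$ at which all streams outside $S$ are correct. Let $\rho_S$ be the last time $t\le\sigma_S$ at which some stream in $S$ is correct. The possibly empty interval $I_S=(\rho_S,\sigma_S]$ lies in $(-B,0]$, and all streams in $S$ are incorrect throughout it.

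These intervals are disjoint. Suppose that $I_S$ meets $I_{S'}$, with $\sigma_{S'}\le\sigma_S$. Then $\sigma_{S'}\in I_S$, so all streams in $S$ are incorrect at $\sigma_{S'}$. This forces $S\subseteq S'$, which in turn gives $\sigma_{S'}\ge\sigma_S$. The two times are therefore equal, and exchanging the roles of $S$ and $S'$ gives $S=S'$.

Thus $B\ge\sum_S|I_S|$. The time $\sigma_S$ is independent of the streams in $S$, which are stationary and mutually independent. Hence $\Pr(|I_S|>y)=\prod_{i\in S}V_i(y)$, and integration proves (2). ∎

We now express this bound through the rates. We also add a standard first-moment bound, which is stronger under fast drift.

**Theorem 1.** *Every uncoordinated policy satisfies*

$$\Delta\ \ge\ \sum_{i=1}^n\frac{g(x_i)}{r_i}+\sum_{|S|\ge2}\frac{\prod_{i\in S}q(x_i)}{2r_S+\max_{i\in S}r_i}. \tag{3}$$

*For every nonempty $S$, with $T_S=\prod_{i\in S}\theta(x_i)$, it also satisfies*

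$$\Delta\ \ge\ \frac{(T_S-1)^2}{2d_ST_S}. \tag{4}$$

*Proof.* Let $a_i$ be the time since the last update of stream $i$. Then $V_i(y)=\mathbb E[1-e^{-d_i(a_i-y)^+}]$. Since $\Pr(a_i\le s)\le r_is$, the variable $a_i$ stochastically dominates a uniform variable on $[0,1/r_i]$. With $u=(1-r_iy)^+$, this gives

$$V_i(y)\ \ge\ \int_0^u(1-e^{-x_is})\,ds\ \ge\ u^2q(x_i), \tag{5}$$

where the second step uses the concavity of $1-e^{-x_is}$. The middle expression integrates over $y$ to $g(x_i)/r_i$, the periodic age of [4].

For $|S|\ge2$, let $j\in S$ have the largest rate. Bernoulli's inequality gives $1-r_iy\ge(1-r_jy)^{r_i/r_j}$ on $[0,1/r_j]$. Therefore

$$\int_0^{1/r_j}\prod_{i\in S}(1-r_iy)^2dy\ \ge\ \frac1{2r_S+r_j},$$

and (3) follows from (2) and (5).

By (5), the probability $\pi$ that all streams in $S$ are correct at a given time is at most $1/T_S$. If $B\le y$, either they are all correct at $0$, or one of them drifts during $[-y,0]$ at a moment when they are all correct. The drifts are Poisson and independent of the schedules, so the mean number of such drifts is $d_S\pi y$. Hence $\Pr(B>y)\ge\big(1-(1+d_Sy)/T_S\big)^+$, which integrates to (4). ∎

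## IV. System Analysis

We first evaluate memoryless policies. Their streams are independent two-state Markov chains, so the joint chain is reversible. Thus $\mathbb EB$ equals the mean hitting time of the all-correct state $o$ from stationarity.

For a finite irreducible chain with stationary law $\pi$, this mean is $\int_0^\infty(P_{oo}(y)/\pi_o-1)\,dy$ [8, Sec. 2.2]. Here $P_{oo}(y)/\pi_o=\prod_i(1+x_ie^{-(d_i+r_i)y})$. The memoryless mean BAoII is therefore

$$M(\mathbf r)=\sum_{S\neq\emptyset}\frac{\prod_{i\in S}d_i/r_i}{d_S+r_S}. \tag{6}$$

In the setting of [3], this reads

$$M(m,pm)=\frac{d}{m(d+m)}+\frac{d}{pm(d+pm)}+\frac{d^2}{pm^2(2d+m+pm)}. \tag{7}$$

Theorem 1 of [3] instead reports $(2p+1)/(4pm)$, obtained by halving a mean reset time. That expression cannot be the time average of the penalty, which vanishes as $d\to0$. All our comparisons use the exact value (6).

**Theorem 2.** *Let an uncoordinated policy have rates $\mathbf r$ and mean BAoII $\Delta$.*

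*(a) If $n=2$ and $d_1=d_2$, then $M(\sqrt6\,\mathbf r)\le\Delta$.*

*(b) For any $n$, if $r_i\ge2d_i$ for all $i$, then $M(\sqrt6\,\mathbf r)\le\Delta$.*

*(c) For any $n$ and any rates, $M(7\mathbf r)\le\Delta$.*

*The constant $\sqrt6$ cannot be lowered in (a), or in (b) for any $n$.*

*Proof.* See the Appendix for (a)–(c). For sharpness, let all $d_i=d$, and let each entity measure and transmit with period $1$ and an independent uniform phase. Every error of a stream starts at a drift and lasts at most one time unit.

If $B>y$, either one stream is incorrect throughout $[-y,0]$, or $[-y-1,0]$ contains at least $j=\max(2,\lceil y\rceil)$ drifts. The first event contributes at most $ng(d)$ to $\Delta$. The second has probability at most $(nd(j+1))^j/j!\le e\,(nde)^j$, and contributes $O(d^2)$ as $d\to0$. Together with (3) and (6), this gives, for fixed $n$ and $c$,

$$\Delta=\frac{nd}6+O(d^2),\qquad M(c\mathbf r)=\frac{nd}{c^2}+O(d^2). \tag{8}$$

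Every $c<\sqrt6$ thus fails for small $d$. ∎

We now return to two entities with common drift rate $d$. Following [3], a measurement costs $k_m>0$ and a transmission costs $k_\lambda>0$. If entity $i$ has mean BAoII $\Delta^{(i)}$, measurement rate $m_i$ and transmission rate $\lambda_i$, the total cost per entity is

$$\mathcal C=\frac12\sum_{i=1}^2\big(\Delta^{(i)}+k_mm_i+k_\lambda\lambda_i\big). \tag{9}$$

**Theorem 3.** *For two entities with a common drift rate, every uncoordinated policy satisfies*

$$M(c\mathbf r)\le\frac6{c^2}\,\Delta\qquad\text{for all }0<c\le\sqrt6.$$

*Moreover, some memoryless policy with common $m$ and $p$ costs at most $6^{1/3}$ times as much as the given policy. All these factors are best possible.*

*Proof.* Choose time units so that $d=1$, and put $\nu_i=1+c/x_i$. Differentiating (6) gives

$$\frac{\partial}{\partial c}\big(c^2M(c\mathbf r)\big)=\sum_{i=1}^2x_i\Big(\frac1{\nu_i^2}-\frac1{(\nu_1+\nu_2)^2}\Big)>0.$$

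The first claim follows from Theorem 2(a), and its sharpness from (8).

Now run the memoryless policy with all four rates multiplied by $c=6^{1/3}$. Since $6/c^2=c$, each term of (9) grows by a factor at most $c$. Each summand of (6) is log-convex in the rates, so $M$ is convex. Giving both entities the average measurement rate and the average transmission rate therefore does not increase the cost.

For sharpness, take $k_m=k_\lambda=d/3$ and let $d\to0$. By (8), independent clocks of period $1$ cost $d+O(d^2)$. For every $r>0$,

$$\frac1{r(r+d)}+\frac r3\ \ge\ \min_{u>0}\Big(\frac1{u^2}+\frac u3\Big)-\frac d3=\frac{6^{1/3}}2-\frac d3.$$

Applying this to the four rates shows that every memoryless policy costs at least $6^{1/3}d-2d^2/3$. ∎

A common clock removes any such limit. The next result covers the ratio $k_\lambda=2k_m$ used in the examples of [3].

**Theorem 4.** *For two entities with common drift rate $d$ and $k_\lambda\le2k_m$, lockstep is optimal among all policies of Sec. II. Its cost is*

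$$\mathcal C^*=\min_{\tau>0}\Big(\tau g(2d\tau)+\frac{k_m+k_\lambda}\tau\Big)\le\sqrt{2(k_m+k_\lambda)}. \tag{10}$$

*Every uncoordinated policy costs at least $3(dk_mk_\lambda/4)^{1/3}-1/(2d)$, so the gain from coordination is unbounded as $d\to\infty$.*

*Proof.* Conditionally on the schedules, the probability that $B>y$ is at least

$$1-e^{-d(a_1-y)^+-d(a_2-y)^+}\ \ge\ \frac12\sum_{i=1}^2\big(1-e^{-2d(a_i-y)^+}\big).$$

Both bounds are exact in lockstep. Thus $\Delta\ge\frac12\sum_i\mathbb Ew(a_i)$, where $w(a)=\int_0^a(1-e^{-2ds})\,ds$. Put

$$\phi(\tau)=\frac1\tau\int_0^\tau w(a)\,da=\tau g(2d\tau).$$

Since $w$ is convex and increasing, so are $\phi(\tau)$ and $\tau\phi(\tau)$.

Apply the bound to both entities and regroup (9) by the entity that generates each stream. Each entity is then charged for its actions, for $w/2$ of the time since its last measurement, and for $w/2$ of the time since its last transmission.

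Consider an interval of length $\tau$ between consecutive transmissions, divided by measurements into $j\ge1$ parts. With $\tau'=\tau(j+1)/(2j)$, convexity shows that the charge per unit time is at least

$$\frac{\phi(\tau/j)+\phi(\tau)}2+\frac{jk_m+k_\lambda}\tau\ \ge\ \phi(\tau')+\frac{k_m+k_\lambda}{\tau'}\ \ge\ \mathcal C^*.$$

For the action costs we used

$$(j+1)(jk_m+k_\lambda)-2j(k_m+k_\lambda)=(j-1)(jk_m-k_\lambda)\ge0.$$

If the cost is finite, these intervals cover the time axis, and averaging over them gives $\mathcal C\ge\mathcal C^*$. Lockstep with the best period attains this value, and $g\le1/2$ gives the upper bound in (10).

For an uncoordinated policy, (4) and $\theta(x)\ge x$ give $\Delta^{(1)}\ge d/(4m_1\lambda_2)-1/(2d)$. Add $k_mm_1+k_\lambda\lambda_2$ and apply the arithmetic–geometric mean inequality. Averaging with the symmetric bound proves the last claim. ∎

## V. Results

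Table I evaluates the closed forms for two entities with $m=p=1$. The uncoordinated bound is the larger of (3) and (4), rounded down. The expression in [3] equals $0.75$ in every row.

**Table I. Mean BAoII for two entities**

| $d$ | Memoryless, rate $1$ | Uncoordinated lower bound, rate $1$ | Memoryless, rate $\sqrt6$ | Lockstep, rate $1$ |
|---|---|---|---|---|
| 0.1 | 0.186 | 0.0329 | 0.0324 | 0.0317 |
| 1 | 1.25 | 0.291 | 0.261 | 0.216 |
| 10 | 6.36 | 2.45 | 1.33 | 0.452 |

Under slow drift, almost all of the available gain comes from regular spacing, and (8) shows that independent clocks obtain it. Under fast drift, alignment matters more. At $d=10$, every uncoordinated policy has more than five times the mean BAoII of lockstep at the same rates.

## VI. Conclusions

In the two-entity model of [3], uncoordinated open-loop schedules can improve on memoryless updates by at most a factor $6$ in mean BAoII, $\sqrt6$ in update rate, and $6^{1/3}$ in total cost. Each factor is sharp. The saving in rate stays bounded for any number of entities, whereas a common clock can give an unbounded gain already for two.

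For arbitrary $n$ and arbitrary rates, we have only placed the best rate factor between $\sqrt6$ and $7$. Whether it equals $\sqrt6$ remains open.

## Appendix

We prove the three inequalities of Theorem 2. With $u=x/2$, we have $\theta(x)=u+u\coth u$. The function $u\coth u$ is convex and lies between $\max(1,u)$ and $1+u^2/3$. Hence $\theta$ is convex, $\theta(x)\ge\max(1+x/2,\,x)$, and

$$q(x)\ge\frac x{x+2},\qquad g(x)\ge\frac{x(x+4)}{2(x^2+6x+12)}\ge\frac x{2(x+3)}. \tag{11}$$

Taylor's theorem also gives $q(x)\ge x(3-x)/6$.

For the multiplier $c$ under consideration, put $z_i=x_i/c$ and $\nu_i=d_i+cr_i$. Then

$$M(c\mathbf r)=\sum_{S\ne\emptyset}\frac{\prod_{i\in S}z_i}{\sum_{i\in S}\nu_i}. \tag{12}$$

### A. Two Entities

Let $c=\sqrt6$. We may assume $d=1$ and $x_1\le x_2$. Then $M(c\mathbf r)=f(x_1)+f(x_2)+R$, where

$$f(x)=\frac{x^2}{c(x+c)},\qquad R=\frac{x_1x_2}{6(\nu_1+\nu_2)}=\frac{x_1^2x_2^2}{6\,\big(2x_1x_2+c(x_1+x_2)\big)}.$$

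By (11), the singleton terms of (3) satisfy

$$xg(x)\ge f(x)+xf(x)h(x),\qquad h(x)=\frac{(c-2)(x+6+c)}{2(x^2+6x+12)},$$

and $h$ is positive and decreasing. The pair term of (3) is at least

$$\frac{x_1^2x_2^2}{(x_1+2)(x_2+2)(2x_1+3x_2)}\ \ge\ \frac{2.4\,R}{x_2+2},$$

because $(x_1+2)(2x_1+3x_2)\le5x_1x_2+6(x_1+x_2)$ and $6\le2.5c$. Thus (3) gives the claim whenever

$$\sum_{i=1}^2x_if(x_i)h(x_i)\ \ge\ \frac{x_2-0.4}{x_2+2}\,R. \tag{13}$$

*Case 1: $x_2\le3.5$.* By the Cauchy–Schwarz inequality,

$$\sum_ix_if(x_i)=\sum_i\frac{x_i^2}{c\nu_i}\ge\frac{(x_1+x_2)^2}{c(\nu_1+\nu_2)}\ge4cR.$$

Since $4c\,h(3.5)>0.58>3.1/5.5$, inequality (13) holds.

*Case 2: $x_2>3.5$ and $x_1\le1.8$.* Write $x=x_2$. As $R$ increases with $x_1$, we have $R\le0.09x^2/(x+0.7)$. Also,

$$xf(x)h(x)\ge\frac{0.09\,x^3(x+8)}{(x+2.5)(x^2+6x+12)}.$$

Inequality (13) follows because

$$x(x+8)(x+0.7)(x+2)-(x-0.4)(x+2.5)(x^2+6x+12)$$

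equals $2.6x^3-0.6x^2-8x+12$, which is positive for $x\ge2$.

*Case 3: $x_2>3.5$ and $x_1>1.8$.* Here we use (4), which gives $\Delta\ge\theta(x_1)\theta(x_2)/4-1/2$.

Since $\theta(1.8)>2.156$ and $\theta'(1.8)>0.77$, convexity gives $\theta(x_1)\ge0.77(x_1+1)$. The tangent to $\theta$ at $4$ has slope $0.942\ldots$ and intercept $0.304\ldots$, so $\theta(x_2)\ge0.94x_2+0.3$. It remains to show that

$$\Phi=0.1925\,(x_1+1)(0.94x_2+0.3)-\tfrac12-f(x_1)-f(x_2)-R$$

is positive for $x_1\ge1.8$ and $x_2\ge3.5$.

For positive $\alpha,\beta,\gamma$, the derivative of $\alpha x^2/(\beta x+\gamma)$ is at most $\alpha/\beta$. In this region we therefore have $f'<0.41$ and

$$\frac{\partial R}{\partial x_1}\le\frac{x_2^2}{12x_2+6c}\le\frac{x_2}{12}-0.07.$$

It follows that $\partial\Phi/\partial x_1\ge0.09x_2-0.29>0$. On the line $x_1=1.8$ we have $\partial R/\partial x_2\le0.09$, so $\partial\Phi/\partial x_2\ge0.506-0.41-0.09>0$. Consequently,

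$$\Phi\ge\Phi(1.8,\,3.5)>1.435-0.312-0.841-0.259>0.$$

This proves (a). ∎

### B. Any Number of Entities with Frequent Updates

Let $c=\sqrt6$. Since $x_i\le1/2<3-c$, we have $q(x_i)/z_i\ge(3-x_i)/c\ge1$. Moreover,

$$\frac{q(x_i)}{z_i}\,\nu_i\ \ge\ \frac{(3-x_i)(x_i+c)}c\,r_i=\Big(3+\frac{x_i(3-c-x_i)}c\Big)r_i\ \ge\ 3r_i.$$

Hence, for every nonempty $S$,

$$\Big(\prod_{i\in S}\frac{q(x_i)}{z_i}\Big)\sum_{i\in S}\nu_i\ \ge\ 3r_S\ \ge\ 2r_S+\max_{i\in S}r_i.$$

Integrating (5) gives $g(x)\ge q(x)/3$. So every term of (3), including the singletons, is at least the corresponding term of (12). This proves (b). ∎

### C. Arbitrary Rates

Let $c=7$ and order the streams so that $\nu_1\le\dots\le\nu_n$. By (11) and (3), the singleton terms of (12) sum to

$$\sum_i\frac{x_i}{7r_i(x_i+7)}\le\frac27\sum_i\frac{g(x_i)}{r_i}\le\frac27\Delta.$$

For the remaining terms, put $\zeta_i=d_i/\nu_i=z_i/(1+z_i)$ and

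$$Z_k=\sum_{i\le k}\zeta_i,\qquad P_k=\prod_{i\le k}(1+z_i),\qquad T_k=\prod_{i\le k}\theta(x_i).$$

The sets with at least two elements and largest index $k$ contribute at most

$$\frac{z_k(P_{k-1}-1)}{\nu_k}\le\frac{\zeta_k(P_k-1)}{\nu_k}.$$

We apply (4) to $\{1,\dots,k\}$, whose total drift rate is at most $Z_k\nu_k$. The contribution is then at most $2\Delta\,\zeta_k\psi_k$, where

$$\psi_k=\frac{Z_k(P_k-1)T_k}{(T_k-1)^2}.$$

We claim that $\psi_k\le\Psi(Z_k)$, where $\Psi(Z)=\sup_{u\ge Z}u\,7^{-u}$. First,

$$\frac{\theta(x_i)}{1+z_i}\ge\max\big(1+\tfrac52\zeta_i,\ 7\zeta_i\big)\ge7^{\zeta_i}.$$

By convexity, the last inequality needs checking only at $\zeta_i=0$, $2/9$ and $1$, and $7^{2/9}<1.55<14/9$. Hence $T_k/P_k\ge7^{Z_k}$.

If $T_k\ge2P_k$, then $(P_k-1)T_k^2\le P_k(T_k-1)^2$. This gives $\psi_k\le Z_kP_k/T_k\le Z_k7^{-Z_k}$, as required.

Otherwise $Z_k<\log_72<0.36$. Expanding the products and using $\theta(x_i)\ge1+\frac72z_i$ gives $T_k-1\ge\frac72(P_k-1)\ge\frac72Z_k$. Therefore

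$$\psi_k\le\frac27\Big(Z_k+\frac27\Big)<0.185<\frac1{e\ln7}=\Psi(Z_k),$$

which completes the claim.

Since $\Psi$ is nonincreasing and $\zeta_k=Z_k-Z_{k-1}$,

$$\sum_k\zeta_k\psi_k\le\int_0^\infty\Psi(Z)\,dZ=\frac3{e\ln^27}<0.3.$$

Altogether, $M(7\mathbf r)\le(2/7+0.6)\,\Delta\le\Delta$. This proves (c). ∎
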